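# Variance Estimation on Endogenous Graphs Needs Two Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the endogenous graph model of Wang, Bakhitov and Coey, one treatment-invariant "anchor" edge per unit suffices to estimate the total treatment effect. They leave open whether the variance of their estimator can be estimated consistently. We show that this takes two anchors. We assume Bernoulli assignment, $r$-driven edges, bounded linear responses and positive weights of order the inverse degree, and we let all anchors contribute equally to the estimator.

With one anchor, for any prescribed factor there are bounded-degree experiments in which the variance cannot be estimated within that factor, however large the sample. With $m\ge2$ anchors, $n$ analysis units and maximum degrees $d_{\mathcal A},d_{\mathcal R}$, we give an unbiased estimator of $n$ times the variance with mean squared error $O(d_{\mathcal A}^4d_{\mathcal R}^3/(m^2n))$. This rate is minimax optimal when $d_{\mathcal R}\ge2$ and $n\ge d_{\mathcal A}^4d_{\mathcal R}/m^2$. Both lower bounds allow arbitrarily many randomization units and assume that the known weights reveal degrees only up to a large constant factor. We also weaken the degree condition for asymptotic normality from $d_{\mathcal A}^{10}d_{\mathcal R}^4=o(n)$ to $d_{\mathcal A}^2d_{\mathcal R}^2=o(m^2n)$, which is sharp when $d_{\mathcal R}\ge2$.

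## 1 Introduction

### 1.1 Background

A treatment can change the graph along which its own effects travel. If a treated group attracts new members, the analyst sees those members, but never learns who would have joined an untreated group. The distribution of each user's exposure is then unknown, even though the design is known.

Wang, Bakhitov and Coey (2024), henceforth WBC, use edges that exist under every assignment as instruments. Given one such anchor per unit, their estimator $\hat\mu$ of the total treatment effect (TTE) is unbiased, and on sparse graphs it is consistent and asymptotically normal. A Wald interval also requires $\mathrm{Var}(\hat\mu)$. WBC use a proxy, which undercovers in their simulations when many edges form, and they pose consistent variance estimation as an open problem.

There is reason to hope that their assumptions suffice. On a known graph with linear responses, the variance is estimable under a non-degeneracy condition that asks exposures to take more than two values (Harshaw et al. 2023). A unit with one anchor and many other neighbors has an exposure that is randomized, exactly observed and takes many values.

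### 1.2 Our Contributions

We study estimation of $\tau=n\,\mathrm{Var}(\hat\mu)$ when each unit has $m$ equally contributing anchors. The model is that of WBC's asymptotic theory, with positive weights. Our lower bounds on estimation need a constant amount of slack in WBC's weight condition, and they do not restrict the number of randomization units.

First, one anchor is not enough. We construct two populations with bounded degrees whose data are asymptotically indistinguishable, but whose variances differ by as large a factor as we please. Every unit has many neighbors, and $\tau$ would be estimable at the parametric rate if the graph were known. Uniformly valid confidence intervals must likewise be longer than the true standard error by an arbitrarily large factor.

Second, two anchors are enough for exactly unbiased estimation, whatever the overlap between neighborhoods. Our estimator has mean squared error $O(d_{\mathcal A}^4d_{\mathcal R}^3/(m^2n))$. For $d_{\mathcal R}\ge2$ we prove a matching lower bound, over all estimators, throughout the range in which consistency is possible.

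Third, for $\tau$ bounded away from zero and $d_{\mathcal R}\ge2$, we find the exact degree threshold for asymptotic normality of $\hat\mu$.

### 1.3 Related Work

The closest earlier result is the unbiased variance estimator of Harshaw et al. (2023) for known bipartite graphs. We borrow their plan of estimating each product of unit-level effects by reweighting a product of outcomes. Their weights use the joint distribution of exposures, which is unavailable here. Kurennoy (2026) gives an unbiased variance estimator for bipartite experiments with partial assignment. Gao (2024) studies endogenous graphs with outcome parameters shared across units.

Non-identifiability of the variance under a binary exposure goes back to Neyman (1923). Aronow, Green and Lee (2014) and Harshaw, Middleton and Sävje (2021) study the resulting variance bounds. Hermann and Holzmann (2023) use three support points to identify second moments in random coefficient models. Our one-anchor construction contains Neyman's example. The new step is to make the many additional exposure values uninformative.

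Minimax lower bounds for network experiments include those of Cortez-Rodriguez, Eichhorn and Yu (2023), Kandiros, Harshaw and Sävje (2026), and Karwa and Airoldi (2026). They concern the effect itself on a fixed graph. We know of no earlier consistent variance estimator, or lower bound for variance estimation, in WBC's model.

Our proofs use several classical ideas: Poisson splitting, a variant of the constrained risk inequality (Brown and Low 1996; Cai and Low 2011), and the martingale approach to multilinear forms (de Jong 1990).

### 1.4 Outline of the Paper

Section 2 defines the problem. Section 3 treats one anchor and Section 4 treats two or more. Section 5 covers normality and confidence intervals, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

There are $n$ analysis units $a\in\mathcal A$ and finitely many randomization units $r\in\mathcal R$. The treatments $T_r$ are independent Bernoulli$(p)$ variables, with $0<p<1$ and $q=1-p$. Edges are *$r$-driven*: the realized edge indicator is $e_{ar}=E_{ar}(T_r)$ for an unknown function $E_{ar}$. Let
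$$R_a=\{r:E_{ar}(1)=1\},\qquad A_r=\{a:r\in R_a\},\qquad g_{ar}=w_{ar}\mathbb I(r\in R_a),$$
where the weights $w_{ar}>0$ are known. Outcomes are
$$y_a=\alpha_a+\beta_a\sum_rT_re_{ar}w_{ar}=\alpha_a+\beta_a\sum_rg_{ar}T_r,$$
with fixed unknown $\alpha_a,\beta_a$. Put $\mathcal W_a=\sum_rg_{ar}$ and $\mu_a=\beta_a\mathcal W_a$. The TTE is $\mu=n^{-1}\sum_a\mu_a$.

Each unit has a known set $V_a\subset R_a$ of $m$ *anchors*, whose edges exist under every assignment. We call the elements of $R_a\setminus V_a$ *hidden neighbors*. The analyst knows $\mathcal R$, the weights and the anchors, and observes $\mathbf T$, all $e_{ar}$ and all $y_a$. In our constructions the pre-treatment graph can be taken to be the anchor graph, so it adds no information.

**Definition 1.** For $1\le m\le d_{\mathcal A}$ and $1\le d_{\mathcal R}\le n$, let $\Theta$ be the class of all such instances, with any number of randomization units, that satisfy:

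- (a) $|R_a|\le d_{\mathcal A}$ and $|A_r|\le d_{\mathcal R}$;
- (b) $W_l/|R_a|\le w_{ar}\le W_h/|R_a|$ for $r\in R_a$;
- (c) $|y_a|\le M$ under every assignment.

These are the conditions of WBC's Theorem 2. Throughout, $c$ and $C$ denote positive constants that depend only on $p,M,W_l,W_h$.

Let $\psi_r=(T_r-p)/(pq)$. Set $\hat g_{ar}=w_{ar}$ for $r\in V_a$, and $\hat g_{ar}=T_re_{ar}w_{ar}/p=T_rg_{ar}/p$ otherwise. The anchor estimator is
$$\hat\mu=\frac1n\sum_a\hat\mu_a,\qquad \hat\mu_a=y_a\widehat{\mathcal W}_a\cdot\frac1m\sum_{r\in V_a}\frac{\psi_r}{w_{ar}},\qquad \widehat{\mathcal W}_a=\sum_r\hat g_{ar}.\tag{1}$$
This is WBC's estimator with instrument weights $u_{ar}=1/w_{ar}$ on the anchors. For $m=1$ it is the only member of their class. Averaging first over the anchor treatments shows that $\mathbb E\hat\mu_a=\mu_a$.

Our target and its minimax risk are
$$\tau=n\,\mathrm{Var}(\hat\mu),\qquad \mathfrak R=\inf_{\hat\tau}\sup_\Theta\mathbb E(\hat\tau-\tau)^2,$$
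where $\hat\tau$ ranges over all functions of the data and the known inputs.

*Remark 1.* Because the weights are known, condition (b) discloses each degree up to the factor $W_h/W_l$. Our lower bounds assume
$$W_h\ge800\,W_l.\tag{W}$$
We have not optimized this constant. The upper bounds do not use (W).

## 3 Impossibility with One Anchor

Two examples explain the construction.

**Example 1 (Neyman).** A unit has a single neighbor with treatment $T$, and $\sigma$ is a random sign. Its control and treated outcomes are either $(-\sigma q,\sigma p)$ or $(\sigma q,\sigma p)$. The pair $(T,y)$ has the same law in both cases. Yet $\hat\mu_a$ has variance $0$ in the first case and $4pq$ in the second.

**Example 2.** A unit has $k\sim\mathrm{Poisson}(\lambda)$ hidden neighbors, of which $s$ are treated. Give it slope $b$ per treated neighbor and intercept $-bk$. Its outcome $-b(k-s)$ is independent of the observed exposure $s$, by Poisson splitting. The distribution of this outcome still depends on $b$. For a finite set of candidate slopes, we remove that dependence by adding to the intercept independent copies of the noise that the other slopes would have produced.

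Example 2 suggests that hidden neighbors can act as pure noise, leaving the analyst with Example 1. However, Poisson degrees are unbounded, and simply truncating them can leave a discrepancy that a large sample detects. Lemma 1 in the Appendix achieves an exact match with bounded degrees.

**Theorem 1.** *Let $m=1$ and assume (W). There are constants $d_0$ and $C_0$ for which the following hold.*

1. *$\mathfrak R\ge c\,d_{\mathcal R}^2$ for all $n$, $d_{\mathcal A}$ and $d_{\mathcal R}$.*

2. *Fix $d_{\mathcal A}\ge d_0$ and $d_{\mathcal R}$ with $C_0d_{\mathcal A}\le d_{\mathcal R}\le e^{d_{\mathcal A}/400}$, and let $n\to\infty$. There are priors $\Pi^0_n,\Pi^1_n$ on $\Theta$, with the same known inputs and with every $|R_a|\ge\max\{2,d_{\mathcal A}/800\}$, whose data distributions have total variation distance tending to zero. Under $\Pi_n^i$, the quantity $\tau$ converges in probability to a constant $\tau_i$, where*
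$$\tau_0\ge c\,d_{\mathcal R},\qquad 0<\tau_1\le C\,d_{\mathcal A}.$$

3. *In the setting of part 2, consider any interval that covers $\mu$ with probability at least $0.95$ on every instance in $\Theta$. For large $n$, its length is at least $c\sqrt{d_{\mathcal R}/n}$ with probability at least $1/2$ under $\Pi^1_n$.*

Given $L>1$, we can fix the degrees so that $\tau_0>L^2\tau_1$. An estimate within a factor $L$ of $\tau$ would then distinguish the two priors. No estimator can therefore achieve this accuracy with worst-case probability above $1/2+o(1)$.

Part 3 applies to all intervals, whether or not they are centered at $\hat\mu$. Their length exceeds the true standard error by a factor of at least $c\sqrt{d_{\mathcal R}/d_{\mathcal A}}$.

## 4 An Unbiased and Rate-Optimal Variance Estimator

### 4.1 Estimation Strategy

Since $n\tau=\sum_{a,b}(\mathbb E[\hat\mu_a\hat\mu_b]-\mu_a\mu_b)$, we need unbiased estimators of the products $\mu_a\mu_b$. Fix $a$ and $b$, possibly equal. Write $g_r=g_{ar}$ and $h_r=g_{br}$, and likewise $\hat g_r$ and $\hat h_r$. Let $\mathbf T_{-U}$ denote the treatments outside $U$.

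For $i\ne j$, averaging against $\psi_i\psi_j$ extracts the coefficient of $T_iT_j$:
$$\mathbb E[y_ay_b\psi_i\psi_j\mid\mathbf T_{-\{i,j\}}]=\beta_a\beta_bQ_{ij},\qquad Q_{ij}=g_ih_j+g_jh_i.\tag{2}$$

*Remark 2.* Suppose the sets $R_a$ were known and had at least two elements. For each pair with $R_a\cap R_b\ne\emptyset$, choose distinct $i\in R_a$ and $j\in R_b$. Then $y_ay_b\psi_i\psi_j\mathcal W_a\mathcal W_b/Q_{ij}$ is unbiased for $\mu_a\mu_b$, and all other pairs have zero covariance. By Lemma 4, this estimates $\tau$ with mean squared error $O(1/n)$ at fixed degrees. The obstruction in Theorem 1(2) is thus caused by the unobserved edges.

On an endogenous graph we cannot divide by $Q_{ij}$. Even for $i\in V_a$ and $j\in V_b$, it contains $g_jh_i$, which records whether each unit is a hidden neighbor of the other's anchor. To be sure of seeing this product we need $T_i=T_j=1$, whereas (2) needs both treatments to vary.

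A third index resolves the conflict. For distinct $i,j,k$, expanding the right side verifies
$$2g_ih_jh_k=h_kQ_{ij}+h_jQ_{ik}-h_iQ_{jk}.\tag{3}$$
In each product on the right, the first factor involves only the index that $Q$ omits. It can therefore be estimated by inverse probability weighting without disturbing (2).

**Definition 2.** A statistic $\Phi$ *represents* a quantity $x$ on $U\subset\mathcal R$ if it is computed from the known inputs and $(T_r,\hat g_r,\hat h_r)_{r\in U}$, and on every instance
$$\mathbb E[y_ay_b\Phi\mid\mathbf T_{-U}]=\beta_a\beta_b\,x.$$

If $\Phi$ represents $x$ on $U$ and $k\notin U$, then $\hat g_k\Phi$ represents $g_kx$ on $U\cup\{k\}$, and similarly for $\hat h_k$. By (2) and (3), for distinct $i\in V_a$, $j\in V_b$ and $k$,
$$\frac{\hat h_k\psi_i\psi_j+h_j\psi_i\psi_k-\hat h_i\psi_j\psi_k}{2g_ih_j}\quad\text{represents }h_k\text{ on }\{i,j,k\}.\tag{4}$$
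Exchanging $a$ and $b$ gives a representation of $g_k$. If $k\in V_a\cup V_b$, one of $g_k,h_k$ is a known positive number, and dividing by it gives a representation of $1$. We call these *triangle statistics*. By Definition 1(b), those representing $h_k$, $g_k$ and $1$ are bounded by $C|R_a|$, $C|R_b|$ and $C|R_a||R_b|$, respectively.

### 4.2 Using Pairs of Anchors

Let $m\ge2$. Choose two-element sets $I\subset V_a$ and $J\subset V_b$, and let $U=I\cup J$. Separate out the hidden edges that end in $U$:
$$g_*=\sum_{k\in U\setminus V_a}g_k,\qquad h_*=\sum_{k\in U\setminus V_b}h_k,$$
$$\widehat{\mathcal W}_a'=\widehat{\mathcal W}_a-\sum_{k\in U\setminus V_a}\hat g_k,\qquad \widehat{\mathcal W}_b'=\widehat{\mathcal W}_b-\sum_{k\in U\setminus V_b}\hat h_k.$$
We construct $\Phi_1,\Phi_g,\Phi_h,\Phi_{gh}$ representing $1,g_*,h_*,g_*h_*$ on $U$. Empty sums are represented by $0$.

- **$I=J=\{i,j\}$.** Here $g_*=h_*=0$ and $Q_{ij}>0$ is known. Take $\Phi_1=\psi_i\psi_j/Q_{ij}$.

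- **$I=\{o,i\}$ and $J=\{o,j\}$ with $i\ne j$.** Triangle statistics on $U$ represent $1$, $g_j$ and $h_i$. The statistic $\psi_i\psi_j-g_ih_j\Phi_1$ represents $g_jh_i$. These cover all nonzero targets.

- **$I\cap J=\emptyset$.** Average the triangle statistics for $1$ on the two sets $\{r\}\cup J$ with $r\in I$. This gives
$$\Phi_1=\frac14\sum_{r\in I}\frac{\psi_r}{g_r}\sum_{s\in J}\frac{\psi_s}{h_s}-\frac14\sum_{r\in I}\frac{\hat h_r}{g_r}\prod_{s\in J}\frac{\psi_s}{h_s}.\tag{5}$$
Writing $\Phi^{-k}[x]$ for a triangle statistic representing $x$ on $U\setminus\{k\}$, take
$$\Phi_g=\sum_{k\in U\setminus V_a}\hat g_k\Phi^{-k}[1],\qquad \Phi_h=\sum_{l\in U\setminus V_b}\hat h_l\Phi^{-l}[1],\qquad \Phi_{gh}=\sum_{k\in U\setminus V_a}\sum_{l\in U\setminus V_b}\hat g_k\Phi^{-k}[h_l].$$

Let $Z_{ab}=q\sum_{k\notin V_a\cup V_b}\hat g_k\hat h_k$, and define $P_{ab}$ as the average over all $(I,J)$ of
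$$y_ay_b\Big[\Phi_1\big(\widehat{\mathcal W}_a'\widehat{\mathcal W}_b'-Z_{ab}\big)+\Phi_g\widehat{\mathcal W}_b'+\Phi_h\widehat{\mathcal W}_a'+\Phi_{gh}\Big].\tag{6}$$

Both $P_{ab}$ and $P_{ba}$ turn out to be unbiased for $\mu_a\mu_b$. The correction in (5) uses the anchors of $b$, so its noise accumulates when $b$ is connected to the anchors of many units. We shift weight away from such units. Let $n_r=|\{a':r\in V_{a'}\}|$ and $n_*=\max_rn_r$. For the pair $\{a,b\}$, put
$$\hat N_x=n_*+\frac1{mp}\sum_{r\notin V_a\cup V_b}n_rT_re_{xr}\quad(x=a,b),\qquad \theta_{ab}=\frac{\hat N_a}{\hat N_a+\hat N_b}.$$
Our estimator is
$$\hat\tau=\frac1n\sum_{a,b}\hat C_{ab},\qquad \hat C_{ab}=\hat\mu_a\hat\mu_b-\theta_{ab}P_{ab}-\theta_{ba}P_{ba}.\tag{7}$$
It does not require knowledge of $d_{\mathcal A}$, $d_{\mathcal R}$ or $M$. The term $\hat C_{ab}$ vanishes unless $a$ and $b$ share a neighbor in the realized graph.

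### 4.3 The Minimax Rate

**Theorem 2.** *Let $m\ge2$.*

1. *On every instance in $\Theta$, the estimator (7) satisfies*
$$\mathbb E\hat\tau=\tau,\qquad \mathrm{Var}(\hat\tau)\le C\,\frac{d_{\mathcal A}^4d_{\mathcal R}^3}{m^2n}.$$

2. *If (W) holds and $d_{\mathcal R}\ge2$, then*
$$\mathfrak R\ge c\min\Big\{d_{\mathcal R}^2,\ \frac{d_{\mathcal A}^4d_{\mathcal R}^3}{m^2n}\Big\}.$$

The bounds match when $n\ge d_{\mathcal A}^4d_{\mathcal R}/m^2$. Together with Theorem 1, they characterize when $\tau$ can be estimated consistently in mean square, uniformly over $\Theta$.

**Corollary 1.** *Assume (W) and $d_{\mathcal R}\ge2$. Along any sequence of parameters, $\mathfrak R\to0$ if and only if eventually $m\ge2$ and $d_{\mathcal A}^4d_{\mathcal R}^3/(m^2n)\to0$.*

*Remark 3.* If $m=d_{\mathcal A}$, the sets $R_a$ are known. With equal weights, (1) is then the exposure reweighted linear estimator of Harshaw et al. (2023). Our lower bound uses equal weights, so the minimax rate for that estimator's normalized variance is $d_{\mathcal A}^2d_{\mathcal R}^3/n$, for $d_{\mathcal R}\ge2$ and $n\ge d_{\mathcal A}^2d_{\mathcal R}$. In large samples, knowing only $m$ edges per unit costs a factor of order $(d_{\mathcal A}/m)^2$.

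## 5 Asymptotic Normality and Confidence Intervals

For $\tau$ bounded away from zero, WBC prove normality when $d_{\mathcal A}^{10}d_{\mathcal R}^4=o(n)$. Harshaw et al. (2023) use the same condition for known graphs and conjecture that it is not necessary. It is much stronger than the condition in Corollary 1, so we replace it with a sharp one.

**Theorem 3.** *Let $m\ge1$ and let $Z$ be standard normal.*

1. *On every instance in $\Theta$ with $\tau>0$,*
$$\sup_x\Big|\mathbb P\Big(\frac{\hat\mu-\mu}{\sqrt{\tau/n}}\le x\Big)-\mathbb P(Z\le x)\Big|\le C\Big(\frac{d_{\mathcal A}^2d_{\mathcal R}^2}{m^2n\tau}\Big)^{1/5}.$$

2. *If $d_{\mathcal R}\ge2$, some instance in $\Theta$ has $\tau\ge c\,d_{\mathcal A}^2d_{\mathcal R}^2/(m^2n)$ and $\mathbb P(\hat\mu=\mu)\ge1/2$.*

Thus, for $d_{\mathcal R}\ge2$, the condition $d_{\mathcal A}^2d_{\mathcal R}^2=o(m^2n)$ is necessary and sufficient for normality to hold uniformly over instances with $\tau$ bounded away from zero. Theorems 2(1) and 3(1), with Slutsky's lemma, give the following.

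**Corollary 2.** *Consider instances in $\Theta$ with $m\ge2$, with $\tau$ bounded away from zero, and with $d_{\mathcal A}^4d_{\mathcal R}^3/(m^2n)\to0$. The coverage of the interval $\hat\mu\pm z_{1-\alpha/2}\sqrt{\max(\hat\tau,0)/n}$ tends to $1-\alpha$.*

## 6 Conclusion

WBC's assumptions support point estimation but not consistent variance estimation. A second anchor per unit closes the gap, and (7) attains the best possible worst-case rate.

Some cases remain open. We do not determine the exact risk when $n<d_{\mathcal A}^4d_{\mathcal R}/m^2$, although for $d_{\mathcal R}\ge2$ it is bounded away from zero there. Theorem 2(2) also excludes $d_{\mathcal R}=1$. Finally, our hidden-edge constructions use uncertain degrees and a large pool of possible neighbors. Accurate prior information about either might substitute for the second anchor.

## Appendix: Proofs

### A.1 Tools for the Lower Bounds

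In the lower bound proofs, $b$ denotes a slope and $J$ a positive integer.

**Lemma 1.** *Let $\mathcal B\subset[-1,1]$ have between one and four elements, and let $\lambda$ be at least a sufficiently large constant $\lambda_0$. There are finitely supported signed measures $\nu_b$, $b\in\mathcal B$, on pairs $(k,\alpha)\in\mathbb N\times\mathbb R$, and a random pair $(s,\varepsilon)$, such that:*

- *(a) on the support of $\nu_b$, $\lambda/10\le k\le40\lambda$ and $|\alpha|\le C\lambda$;*
- *(b) for every $b\in\mathcal B$ and every function $f$, with $B_k\sim\mathrm{Bin}(k,p)$,*
$$\int\mathbb Ef(B_k,\alpha+bB_k)\,d\nu_b(k,\alpha)=\mathbb Ef(s,\varepsilon);$$
- *(c) the negative part of $\nu_b$ has mass at most $Ce^{-\lambda/2}$;*
- *(d) the $k$-marginal of $\nu_b$ is a probability distribution that does not depend on $b$;*
- *(e) $\mathrm{Var}(s)+\mathrm{Var}(\varepsilon)\le C\lambda$.*

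*Proof.* Identify a discrete signed measure with the formal sum $\sum c_{k,\alpha}u^k\xi^\alpha$. Multiplication is convolution, and the norm $\|\cdot\|=\sum|c_{k,\alpha}|$ is submultiplicative.

Let $u_b=q+pz\xi^b$. Then $\mathbb E[z^{B_k}\xi^{\alpha+bB_k}]=u_b^k\xi^\alpha$. So (b) says that substituting $u=u_b$ in $\nu_b$ gives the generating function of $(s,\varepsilon)$. For $\gamma$ in the difference set $\Gamma=\mathcal B-\mathcal B$, define
$$L_\gamma=q+u\xi^\gamma-q\xi^\gamma.$$
We have $\|L_\gamma\|\le3$ and $L_0=u$. Substituting $u=u_b$ in $L_{b'-b}$ gives $u_{b'}$.

Let $(Z_\gamma)_{\gamma\in\Gamma}$ be independent $\mathrm{Poisson}(q\lambda)$ variables, and put
$$P(x)=\sum_{\lambda/10\le k\le10\lambda}e^{-\lambda}\frac{(\lambda x)^k}{k!},\qquad G_\infty=\mathbb E\,\xi^{\sum\gamma Z_\gamma},\qquad G=\mathbb E\big[\xi^{\sum\gamma Z_\gamma}\,\mathbb I(\max_\gamma Z_\gamma\le10\lambda)\big].$$
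Define
$$\nu_b=\prod_{b'\in\mathcal B}\frac{P(L_{b'-b})\,G}{P(1)\,G(1)}.$$
The factor with $b'=b$ contains only powers $u^k$ with $k\ge\lambda/10$. Every factor has degree at most $10\lambda$ in $u$ and has exponents $O(\lambda)$ in $\xi$. This proves (a). Setting $\xi=1$ gives $(P(u)/P(1))^{|\mathcal B|}$, which proves (d).

Substituting $u=u_b$ gives $\prod_{b'}P(u_{b'})G/(P(1)G(1))$, which does not depend on $b$. It is the generating function of
$$s=\sum_{b'}s_{b'},\qquad\varepsilon=\sum_{b'}\Big(b's_{b'}+\sum_\gamma\gamma Z_{b'\gamma}\Big).$$
Here $k_{b'}\sim\mathrm{Poisson}(\lambda)$, $s_{b'}\sim\mathrm{Bin}(k_{b'},p)$ given $k_{b'}$, and $Z_{b'\gamma}\sim\mathrm{Poisson}(q\lambda)$, all conditioned on the truncation event. This proves (b).

Before conditioning, $s$ and $\varepsilon$ are linear combinations, with bounded coefficients, of boundedly many independent Poisson variables with means at most $\lambda$. The truncation event has probability at least $1/2$, so conditioning at most doubles their variances. This proves (e).

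For (c), the negative term in $L_\gamma$ is canceled by $G_\infty$:
$$e^{\lambda(L_\gamma-1)}G_\infty=\exp\Big(\lambda(u\xi^\gamma-1)+q\lambda\sum_{\gamma'\in\Gamma\setminus\{\gamma\}}(\xi^{\gamma'}-1)\Big).$$
The right side is a probability measure. Moreover,
$$\|P(L_\gamma)-e^{\lambda(L_\gamma-1)}\|\le e^{-\lambda}\sum_{k\notin[\lambda/10,10\lambda]}\frac{(3\lambda)^k}{k!}\le e^{-\lambda}\big[(30e)^{\lambda/10}+(0.3e)^{10\lambda}\big]\le2e^{-\lambda/2}.$$
We also have $\|P(L_\gamma)\|\le e^{2\lambda}$, $\|G-G_\infty\|\le C(e/10)^{10\lambda}\le Ce^{-13\lambda}$, and $1-P(1)G(1)\le Ce^{-\lambda/2}$. Each factor of $\nu_b$ is therefore within $Ce^{-\lambda/2}$ of a probability measure, and so is their product. ∎

**Choice of scale.** Let $d_0\ge80\lambda_0$ be a large constant, to be fixed in A.4.

- If $d_{\mathcal A}\ge\max\{2m,d_0\}$, put $D=d_{\mathcal A}$ and $\lambda=D/80$, and take $\nu_b$ from Lemma 1.
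- Otherwise put $D=m$ and $\lambda=0$. Let $\nu_b$ be the point mass at $(0,0)$, so that $s=\varepsilon=0$.

In both cases $d_{\mathcal A}/d_0\le D\le d_{\mathcal A}$, and $D/800\le m+k\le D$ on the support of $\nu_b$. Set all weights equal to $W_h/D$. By (W), Definition 1(b) holds for units of degree $m+k$.

**Clusters.** A cluster has $J$ *types* of analysis unit, each present in $\rho$ identical copies, where $J\rho\le d_{\mathcal R}$. We form $K=\lfloor n/(J\rho)\rfloor$ clusters, with no anchors shared between clusters. Leftover units have zero outcomes and $D$ fixed private neighbors.

Type $j$ has anchor set $V_j$ and $k_j$ hidden neighbors, which are shared only by its copies. A hidden edge is present exactly when its randomization unit is treated. Given their sizes, the hidden sets of all types in all clusters are uniformly random disjoint subsets of a pool of $N$ further randomization units.

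Let $s_j$ count the treated hidden neighbors of type $j$, and put
$$\hat k_j=m+\frac{s_j}p,\qquad S_j=\sum_{r\in V_j}(T_r-p),\qquad F=\sum_{j=1}^J\frac{y_j\hat k_jS_j}{mpq},\qquad v=\mathrm{Var}(F).$$
The variance is over treatments, with the cluster's parameters (degrees, intercepts and slopes) held fixed. Indexing clusters by $i$,
$$\hat\mu=\frac\rho n\sum_{i\le K}F_i,\qquad\tau=\frac{\rho^2}n\sum_{i\le K}v_i.\tag{8}$$
The *reduced data* of a cluster are its anchor treatments and $(s_j,y_j)_{j\le J}$.

**Lemma 2.** *Fix $n$. Without knowing the cluster parameters, one can simulate the full data from the reduced data, with a total variation error that tends to zero as $N\to\infty$, uniformly in those parameters.*

*Proof.* Let $k_{\rm tot}\le nd_{\mathcal A}$ be the total size of the hidden sets. The number of treated pool units outside these sets is $\mathrm{Bin}(N-k_{\rm tot},p)$, independently of the reduced data. Given this number and the reduced data, the labels of the treated pool units and of the visible edges are uniform, by symmetry. Finally, the total variation distance between $\mathrm{Bin}(N-k,p)$ and $\mathrm{Bin}(N,p)$ tends to zero for each fixed $k$. ∎

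**Lemma 3.** *Let $\pi^0,\pi^1$ be priors on admissible parameters of one cluster, with reduced data laws $P^0,P^1$. Put $H^2=\int(\sqrt{dP^0}-\sqrt{dP^1})^2$. Let $f$ be a bounded function of the reduced data, $X=v-f$, and $\Delta=\mathbb E^1X-\mathbb E^0X$. Write $\bar{\mathbb E}$ for expectation under $(\pi^0+\pi^1)/2$. If*
$$KH^2\le1\quad\text{and}\quad H\sqrt{\bar{\mathbb E}X^2}\le|\Delta|/4,$$
*then $\mathfrak R\ge\rho^2\Delta^2/(576J^2)$.*

*Proof.* The target $\tau$ is bounded independently of $N$, so we may truncate any estimator to a bounded range. Letting $N\to\infty$ in Lemma 2 and applying Jensen's inequality, it suffices to consider functions of the reduced data.

Let $\hat t$ estimate $\sum_iv_i$ with maximum mean squared error $R$. Write its error as
$$\mathcal E=\Big(\hat t-\sum_if_i\Big)-\sum_iX_i.$$
Draw the clusters independently, either all from $\pi^1$ or all from the mixture. Let $\ell=dP^1/d\bar P$ with $\bar P=(P^0+P^1)/2$, and let $L=\prod_i\ell_i$. Then
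$$\bar{\mathbb E}(\ell-1)^2=\int\frac{(dP^1-dP^0)^2}{2(dP^0+dP^1)}\le H^2,\qquad\bar{\mathbb E}L^2\le(1+H^2)^K\le e.$$
The first part of $\mathcal E$ depends only on the data, so it cancels in
$$\mathbb E^1\mathcal E-\bar{\mathbb E}[L\mathcal E]=K\big(\bar{\mathbb E}[\ell X]-\mathbb E^1X\big)=K\big(\bar{\mathbb E}[(\ell-1)X]-\Delta/2\big).$$
By Cauchy–Schwarz, the left side has absolute value at most $3\sqrt R$, and the right side has absolute value at least $K|\Delta|/4$. Now use (8) and $K\ge n/(2J\rho)$. ∎

**From signed measures to priors.** Suppose $\nu^0,\nu^1$ are signed measures of total mass one on cluster parameters. Let $\omega$ be the sum of their negative parts, and let $\eta$ be its mass. Then
$$\pi^i=\frac{\nu^i+\omega}{1+\eta}\tag{9}$$
are probability measures with three properties:

- $\pi^1-\pi^0=(\nu^1-\nu^0)/(1+\eta)$.
- For $f\ge0$, $\int f\,d\pi^i\le\int f\,d\nu^i+\eta\sup f$.
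- If $\nu^0$ and $\nu^1$ induce probability laws on the reduced data, passing to $\pi^0$ and $\pi^1$ does not increase their Hellinger distance, by convexity.

When each $\nu^i$ is a mixture of products of $J\le e^{\lambda/5}$ measures from Lemma 1, part (c) gives $\eta\le CJe^{-\lambda/2}$. When $\lambda=0$, we have $\eta=0$.

### A.2 Proof of Theorem 1

Let all $J$ types in a cluster share one anchor, with treatment $T_0$. Take $\mathcal B=\{\pm1,\pm(p-q)\}$. Draw one uniform sign $\sigma$ for the cluster, and set
$$(o,b)=(\sigma q,\ \sigma(p-q))\ \text{ under }\nu^0,\qquad(o,b)=(-\sigma q,\ \sigma)\ \text{ under }\nu^1.$$
Give $(k_j,\alpha_j)_{j\le J}$ the signed law $\nu_b^{\otimes J}$, and define
$$y_j=\kappa\,(o+bT_0+\alpha_j+bs_j-\alpha_*),\qquad\alpha_*=\frac{\mathbb E[\hat k\varepsilon]}{\mathbb E\hat k},\qquad\hat k=1+\frac sp.$$
This is a linear response with slope $\kappa b$ per treated neighbor. The expression in parentheses is $O(D)$, so choosing $\kappa=c/D$ with $c$ small ensures $|y_j|\le M$.

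By Lemma 1(b), in the law of the reduced data we may replace the pairs $(s_j,\alpha_j+bs_j)$ by independent copies of $(s,\varepsilon)$, independent of $(\sigma,T_0)$. By Example 1, the pair $(T_0,o+bT_0)$ has the same law under $\nu^0$ and $\nu^1$. The reduced data laws therefore coincide. They also coincide under the priors (9).

We have $v=\mathbb EF^2-(\mathbb EF)^2$, where $\mathbb EF=\kappa b\sum_j(1+k_j)$. Since $F$ is a function of the reduced data, $\mathbb EF^2$ has the same integral under both measures. By Lemma 1(d), the identity $1-(p-q)^2=4pq$, and $1+k_j\ge D/800$,
$$\int v\,d(\pi^0-\pi^1)\ge\frac{4pq\,\kappa^2(JD/800)^2}{1+\eta}\ge cJ^2\qquad\text{for }J\le e^{\lambda/5}.\tag{10}$$

*Part 1.* Apply Lemma 3 with $J=1$, $\rho=d_{\mathcal R}$, $f=0$ and $H=0$.

*Part 2.* Take $\rho=1$ and $J=d_{\mathcal R}\le e^{\lambda/5}$. Let $\Pi^i_n$ draw the clusters independently from $\pi^i$. By Lemma 2, we can choose $N=N(n)$ so that the total variation distance tends to zero. By (8) and the law of large numbers, $\tau\to\tau_i=J^{-1}\int v\,d\pi^i$. Inequality (10) gives $\tau_0\ge cd_{\mathcal R}$.

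To bound $\tau_1$, note that $\psi_0(T_0-q)=1$ for both values of $T_0$. On the support of $\nu^1$, therefore,
$$F=\kappa\sigma\sum_j\hat k_j+\kappa\psi_0\sum_j\hat k_j(\alpha_j+bs_j-\alpha_*).$$
The two terms are uncorrelated, so
$$v=\kappa^2\frac qp\sum_jk_j+\frac{\kappa^2}{pq}\,\mathbb E\Big(\sum_j\hat k_j(\alpha_j+bs_j-\alpha_*)\Big)^2.$$
The first term is positive, which gives $\tau_1>0$.

Now integrate against $\nu^1$ using Lemma 1(b). The cross terms vanish by the choice of $\alpha_*$. By Lemma 1(e),
$$|\alpha_*-\mathbb E\varepsilon|=|\mathrm{Cov}(\hat k,\varepsilon)|/\mathbb E\hat k\le C.$$
Since $\hat k\le CD$, we get $\mathbb E[\hat k^2(\varepsilon-\alpha_*)^2]\le CD^3$. Hence $\int v\,d\nu^1\le CJD$.

Finally, $v\le CJ^2D^2$ on both supports. The correction in (9) thus adds at most $CJ^3D^2e^{-\lambda/2}\le CJD$. This proves $\tau_1\le Cd_{\mathcal A}$.

*Part 3.* Couple the two experiments so that their data agree with probability tending to one. Let $\mu^{(i)}$ be the TTE under $\Pi^i_n$. The interval contains both $\mu^{(0)}$ and $\mu^{(1)}$ with probability at least $0.9-o(1)$.

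Jointly over the prior and the treatments, $\sqrt n(\hat\mu-\mu^{(i)})$ is a normalized sum of bounded, centered, i.i.d. cluster terms. It converges in law to $\mathcal N(0,\tau_i)$. A standard normal $Z$ has $\mathbb P(|Z|<1/4)<0.2$ and $\mathbb P(|Z|>2)<0.05$. So, with probability at least $0.65-o(1)$, the interval has length at least
$$\big(\sqrt{\tau_0}/4-2\sqrt{\tau_1}\big)/\sqrt n.$$
For large enough $C_0$, this is at least $c\sqrt{d_{\mathcal R}/n}$. ∎

### A.3 Proof of Theorem 2, Part 1

We return to the notation of Section 4, and write $d=d_{\mathcal A}$ and $\|X\|_2^2=\mathbb EX^2$.

**Lemma 4.** *If each $X_{ab}=X_{ba}$ depends only on the treatments in $R_a\cup R_b$, then*
$$\mathrm{Var}\Big(\sum_{a,b}X_{ab}\Big)\le4d_{\mathcal R}\sum_a\Big(\sum_b\|X_{ab}\|_2\Big)^2.$$

*Proof.* Order $\mathcal R$, and let $\partial_rX$ be the Doob martingale increment of $X$ when $T_r$ is revealed. Then $\partial_rX_{ab}=0$ unless $a\in A_r$ or $b\in A_r$. Hence
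$$\Big\|\partial_r\sum_{a,b}X_{ab}\Big\|_2^2\le\Big(2\sum_{a\in A_r}\sum_b\|\partial_rX_{ab}\|_2\Big)^2\le4d_{\mathcal R}\sum_a\Big(\sum_b\|\partial_rX_{ab}\|_2\Big)^2.$$
Sum over $r$, and apply Minkowski's inequality together with $\sum_r\|\partial_rX_{ab}\|_2^2\le\|X_{ab}\|_2^2$. ∎

**Unbiasedness.** Let $\Omega=\widehat{\mathcal W}_a\widehat{\mathcal W}_b-Z_{ab}$, which is symmetric in $a$ and $b$. We have
$$\mathrm{Cov}(\widehat{\mathcal W}_a,\widehat{\mathcal W}_b)=\frac qp\sum_{k\notin V_a\cup V_b}g_kh_k=\mathbb EZ_{ab},$$
so $\mathbb E\Omega=\mathcal W_a\mathcal W_b$.

The sets $U\setminus V_a$ and $U\setminus V_b$ are disjoint, and $\widehat{\mathcal W}_a'$, $\widehat{\mathcal W}_b'$ and $Z_{ab}$ depend only on $\mathbf T_{-U}$. Therefore
$$\mathbb E[\Omega\mid\mathbf T_{-U}]=(\widehat{\mathcal W}_a'+g_*)(\widehat{\mathcal W}_b'+h_*)-Z_{ab}.$$
By Definition 2, the conditional mean of (6) given $\mathbf T_{-U}$ is $\beta_a\beta_b$ times this expression.

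It follows that $P_{ab}$, $P_{ba}$ and $\beta_a\beta_b\Omega$ have the same conditional mean given $\mathbf T_{-(V_a\cup V_b)}$. The weights $\theta_{ab}$ and $\theta_{ba}$ are functions of these treatments and sum to one. Thus $\mathbb E\hat C_{ab}=\mathrm{Cov}(\hat\mu_a,\hat\mu_b)$, and $\mathbb E\hat\tau=\tau$.

**Comparison with $\hat\mu_a\hat\mu_b$.** Let $\Phi_1^\circ$ denote the right side of (5), for arbitrary $I$ and $J$. The average of $y_ay_b\widehat{\mathcal W}_a\widehat{\mathcal W}_b\Phi_1^\circ$ over $(I,J)$ is $\hat\mu_a\hat\mu_b-B_{ab}$, where
$$B_{ab}=y_ay_b\widehat{\mathcal W}_a\widehat{\mathcal W}_b\cdot\frac1{2m}\sum_{r\in V_a}\frac{\hat h_r}{g_r}\cdot\Xi_b,\qquad\Xi_b=\binom m2^{-1}\sum_J\prod_{s\in J}\frac{\psi_s}{h_s}.$$
We compare (6) with $y_ay_b\widehat{\mathcal W}_a\widehat{\mathcal W}_b\Phi_1^\circ$ for each $(I,J)$.

The pairs with $I\cap J\ne\emptyset$ form a fraction at most $4|V_a\cap V_b|/m^2$ of all pairs. For them, both expressions are bounded by $Cd^2$.

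For disjoint pairs, the bounds on triangle statistics give
$$|\Phi_1|\le C|R_a||R_b|,\qquad|\Phi_g|+|\Phi_h|+|\Phi_{gh}|\le Cd\,(|J\cap R_a|+|I\cap R_b|).$$
Also,
$$\big|\widehat{\mathcal W}_a'\widehat{\mathcal W}_b'-Z_{ab}-\widehat{\mathcal W}_a\widehat{\mathcal W}_b\big|\le C\Big(\frac{|J\cap R_a|}{|R_a|}+\frac{|I\cap R_b|}{|R_b|}+\frac{|R_a\cap R_b|}{|R_a||R_b|}\Big).$$
The averages of $|J\cap R_a|$ and $|I\cap R_b|$ are each at most $2|R_a\cap R_b|/m$. Since $m\le d$, we conclude that
$$|P_{ab}-\hat\mu_a\hat\mu_b+B_{ab}|\le C\frac{d^2}m\,o_{ab},\qquad o_{ab}=\frac{|V_a\cap V_b|}m+\frac{|R_a\cap R_b|}d.\tag{11}$$
The array $o_{ab}$ is symmetric, and $\sum_bo_{ab}\le2d_{\mathcal R}$.

**The weighted correction.** Put
$$\ell_{ab}=\frac{|V_a\cap R_b|}m,\qquad N_b=n_*+\sum_a\ell_{ab}=n_*+\frac1m\sum_{r\in R_b}n_r.$$
Then $\sum_b\ell_{ab}\le d_{\mathcal R}$ and $\sum_bN_b\le2nd_{\mathcal R}$.

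For a given pair, $\mathbb E\hat N_b$ lies between $\max\{n_*,N_b-2n_*\}\ge N_b/3$ and $N_b$. Also $\mathrm{Var}(\hat N_b)\le n_*N_b/p$. By Chebyshev's inequality and $n_*\le N_a$,
$$\mathbb E\theta_{ab}^2\le\mathbb E\theta_{ab}\le\frac{6\,\mathbb E\hat N_a}{N_b}+\mathbb P(\hat N_b<N_b/6)\le C\frac{N_a}{N_b}.$$

We have $|B_{ab}|\le C\ell_{ab}(|R_a|/|R_b|)\,|\Xi_b|$. The summands of $\Xi_b$ are orthogonal, so $\|\Xi_b\|_2\le C|R_b|^2/m$. Moreover, $\Xi_b$ is independent of $\theta_{ab}$. Hence
$$\|\theta_{ab}B_{ab}\|_2\le C\frac{d^2}m\,t_{ab},\qquad t_{ab}=\ell_{ab}\min\big\{1,\sqrt{N_a/N_b}\big\}.\tag{12}$$
The row sums of $t$ are at most $d_{\mathcal R}$. For the column sums, Cauchy–Schwarz gives
$$\sum_b\Big(\sum_at_{ab}\Big)^2\le\sum_b\Big(\sum_a\ell_{ab}\Big)\Big(\sum_a\ell_{ab}\frac{N_a}{N_b}\Big)\le\sum_{a,b}\ell_{ab}N_a\le2nd_{\mathcal R}^2.$$

By (11) and (12), $\|\hat C_{ab}\|_2\le C(d^2/m)(o_{ab}+t_{ab}+t_{ba})$. Therefore
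$$\sum_a\Big(\sum_b\|\hat C_{ab}\|_2\Big)^2\le Cnd^4d_{\mathcal R}^2/m^2.$$
The array $\hat C_{ab}$ is symmetric, and each entry depends only on the treatments in $R_a\cup R_b$. Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 2, Part 2

We use the clusters of A.1 with $J=2$ and $\rho=\lfloor d_{\mathcal R}/2\rfloor$. Until the last step, constants do not depend on $d_0$.

**The anchor sets.** Let $|V_1\cap V_2|=l$, and let $\gamma=1/(pq)-6\ge-2$. The fourth cumulant of a Bernoulli variable is $\gamma(pq)^2$, so $\mathrm{Var}(S_1S_2)=(pq)^2(m^2+l^2+\gamma l)$. Put
$$\chi=\frac{\mathrm{Var}(S_1S_2)}{(mpq)^2}-1=\frac{l(l+\gamma)}{m^2}.$$
Choose $l=m$, except when $m=2$ and $\gamma<-5/3$, in which case choose $l=1$. In all cases $|\chi|\ge1/6$.

**The priors.** Take $\mathcal B=\{\pm1\}$, and let $\sigma$ be a uniform sign. Set $(b_1,b_2)=(\sigma,\sigma)$ under $\nu^1$ and $(b_1,b_2)=(\sigma,-\sigma)$ under $\nu^0$. Give $(k_j,\alpha_j)_{j=1,2}$ the signed law $\nu_{b_1}\otimes\nu_{b_2}$.

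Independently, draw $\zeta=(\zeta_1,\zeta_2)$ from a fixed density $\varphi^4$, where $\varphi\ge0$ is smooth and supported in $[-M/2,M/2]^2$. Define
$$y_j=\zeta_j+\kappa(b_jS_j+\alpha_j+b_js_j),\qquad\kappa=\frac\delta D,\qquad\delta^2=c_1\min\Big\{1,\frac{D^2}{m\sqrt K}\Big\},$$
where $c_1$ is a small constant. Then $|y_j-\zeta_j|\le C\delta$, so $|y_j|\le M$. Let $\pi^0,\pi^1$ be given by (9).

By Lemma 1(b), the reduced data under $\nu^i$ follow the probability model
$$y_j=\zeta_j+\kappa\varepsilon_j+\kappa b_jS_j,\tag{13}$$
in which $\zeta$, $\sigma$, the anchor treatments and the two pairs $(s_j,\varepsilon_j)$ are independent.

**The Hellinger distance.** For $t\in\mathbb R^2$, let $\varphi_\pm=\varphi(\cdot\pm t)$, $A=(\varphi_+^2+\varphi_-^2)/2$ and $B=(\varphi_+^2-\varphi_-^2)/2$. Taylor's theorem gives $|A-\varphi^2|\le C|t|^2$ and $B^2\le C|t|^2A$. Since $(\varphi_+^4+\varphi_-^4)/2=A^2+B^2$,
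$$\Big|\sqrt{(\varphi_+^4+\varphi_-^4)/2}-\varphi^2\Big|\le C|t|^2.$$
The left side vanishes outside a set of bounded area. So the symmetric mixture of shifts by $\pm t$ is within Hellinger distance $C|t|^2$ of $\varphi^4$.

Apply this conditionally on the anchor treatments and the pairs $(s_j,\varepsilon_j)$, with $t=\kappa(S_1,\pm S_2)$. The triangle inequality, data processing and $\mathbb ES_j^4\le Cm^2$ give
$$H\le C\delta^2m/D^2.\tag{14}$$
In particular, $KH^2\le1$ when $c_1$ is small.

**The separation.** Define
$$Q(z)=\sum_{j,j'}z_jz_{j'}\frac{\mathbb E[S_jS_{j'}]}{(mpq)^2},\qquad f=Q(y_1\hat k_1,y_2\hat k_2),\qquad X=v-f.$$
Let $\bar k=m+\mathbb Es/p=\int(m+k)\,d\nu_b\ge D/800$.

Under $\nu^i$, the mean of $X$ is the mean of $F^2-f$ in model (13), minus the integral of $\big(\kappa\sum_jb_j(m+k_j)\big)^2$. The terms with $j=j'$ are the same for $i=0$ and $i=1$. The cross terms equal
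$$\frac{2\,\mathbb E[y_1y_2\hat k_1\hat k_2(S_1S_2-\mathbb ES_1S_2)]}{(mpq)^2}-2\kappa^2b_1b_2\bar k^2=2\kappa^2b_1b_2\bar k^2\chi.$$
To see this, average over $\sigma$. The product $y_1y_2$ becomes $\kappa^2b_1b_2S_1S_2$ plus a term that does not involve the anchor treatments, and that term contributes zero.

Since $b_1b_2$ has opposite signs under the two measures,
$$|\Delta|=\frac{4\kappa^2\bar k^2|\chi|}{1+\eta}\ge c\delta^2.\tag{15}$$

**The size of $X$.** Fix the cluster parameters. Let
$$F^\circ=\sum_j\frac{\zeta_j\bar kS_j}{mpq},\qquad\Lambda=\delta D+|\hat k_1-\bar k|+|\hat k_2-\bar k|.$$
Then $\mathrm{Var}(F^\circ)=Q(\bar k\zeta)$. Both $y_j\hat k_j$ and $\zeta_j\bar k$ are $O(D)$, and they differ by at most $C\Lambda$. The coefficients of $Q$ are $O(1/m)$, so
$$|f-Q(\bar k\zeta)|\le CD\Lambda/m.$$
Since $\Lambda$ is independent of $(S_1,S_2)$, we also have
$$|v-Q(\bar k\zeta)|\le\|F+F^\circ\|_2\,\|F-F^\circ\|_2\le CD\|\Lambda\|_2/m.$$

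By Lemma 1(e) and (9), the mean of $\Lambda^2$ under either prior is at most
$$C(\delta^2D^2+\lambda+\eta D^2)\le CD^2(\delta^2+1/d_0).$$
Combining these bounds with (14),
$$H\sqrt{\bar{\mathbb E}X^2}\le C\delta^2\big(\delta+d_0^{-1/2}\big).$$
By (15), this is at most $|\Delta|/4$ once $c_1$ is small and $d_0$ is large.

Lemma 3 now gives $\mathfrak R\ge c\rho^2\delta^4$. Substituting $\rho\ge d_{\mathcal R}/3$, $K\le n/(2\rho)$ and $D\ge d_{\mathcal A}/d_0$ proves the claim. ∎

### A.5 Proof of Theorem 3

*Part 1.* We use the following case of the theorem of Heyde and Brown (1970). If $(X_r)$ are martingale differences with $\sum_r\mathbb EX_r^2=1$, then the Kolmogorov distance between $\sum_rX_r$ and the standard normal law is at most
$$C\Big(\sum_r\mathbb EX_r^4+\mathrm{Var}\Big(\sum_r\mathbb E[X_r^2\mid\mathcal F_{r-1}]\Big)\Big)^{1/5}.\tag{16}$$

Let $\phi_r=(T_r-p)/\sqrt{pq}$ and $\phi_S=\prod_{r\in S}\phi_r$. Definition 1 gives $|\beta_a|\le2M/W_l$. By (1), $\hat\mu_a$ is a product of three affine functions of $(\phi_r)_{r\in R_a}$. The factors $y_a$ and $\widehat{\mathcal W}_a$ have constant term $O(1)$ and linear coefficients $O(1/|R_a|)$. The third factor has no constant term and has $m$ coefficients of size $O(|R_a|/m)$.

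Expand the product and reduce powers using $\phi_r^2=1+(q-p)\phi_r/\sqrt{pq}$. The terms containing a given $\phi_r$ have total absolute coefficient $O(1+|R_a|/m)$. Summing over $a\in A_r$, we obtain
$$n(\hat\mu-\mu)=\sum_{1\le|S|\le3}c_S\phi_S,\qquad\max_r\sum_{S\ni r}|c_S|\le L:=Cd_{\mathcal A}d_{\mathcal R}/m.$$

Order $\mathcal R$, and let $B_r=\sum_{S:\max S=r}c_S\phi_{S\setminus\{r\}}$. The martingale increments are $\phi_rB_r$, with conditional variances $B_r^2$. Since $|B_r|\le CL$ and $\sum_r\mathbb EB_r^2=n\tau$,
$$\sum_r\mathbb E(\phi_rB_r)^4\le CL^2n\tau.$$

Let $\gamma_{sr}=\sum_{S\supset\{s,r\}}|c_S|$. This symmetric array has row sums at most $3L$. Resampling $T_s$ changes $B_r$ to an identically distributed $B_r^{(s)}$, with $|B_r-B_r^{(s)}|\le C\gamma_{sr}$. By the Efron–Stein and Cauchy–Schwarz inequalities,
$$\mathrm{Var}\Big(\sum_rB_r^2\Big)\le C\sum_s\mathbb E\Big(\sum_r\gamma_{sr}\big(|B_r|+|B_r^{(s)}|\big)\Big)^2\le CL\sum_{s,r}\gamma_{sr}\mathbb EB_r^2\le CL^2n\tau.$$
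Applying (16) to $X_r=\phi_rB_r/\sqrt{n\tau}$ gives the bound $C(L^2/(n\tau))^{1/5}$.

*Part 2.* Let $\rho=\lfloor d_{\mathcal R}/2\rfloor$. Take a set $V$ of $m-1$ randomization units and two further units $r,r'$. Give $\rho$ analysis units the constant outcome $M$ and anchors $V\cup\{r\}$. Give another $\rho$ units the constant outcome $-M$ and anchors $V\cup\{r'\}$.

Let these $2\rho$ units share the same $d_{\mathcal A}-m$ additional hidden neighbors, of which $s$ are treated. All other units have zero outcomes and $d_{\mathcal A}$ private neighbors. Set every weight to $W_h/d_{\mathcal A}$. Then $\mu=0$ and
$$n\hat\mu=\frac{\rho M}m\Big(m+\frac sp\Big)(\psi_r-\psi_{r'}).$$
This vanishes when $T_r=T_{r'}$, which has probability $p^2+q^2\ge1/2$. The two random factors are independent, and $\mathbb E(m+s/p)=d_{\mathcal A}$. Hence $\tau\ge c\,d_{\mathcal A}^2d_{\mathcal R}^2/(m^2n)$. ∎
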